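# Optimal Trimming of Linear Minimization Calls in Frank–Wolfe Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trimmed Frank–Wolfe algorithm reuses the last answer of its linear minimization oracle until the search direction has moved by a threshold. We ask whether another rule can give the same accuracy with fewer calls, and determine the optimal number. Suppose that the directions travel a distance of $R$ thresholds in an affine subspace of $\mathbb R^m$ of dimension $d<m$. Threshold trimming may need $R$ calls. We give a look-ahead rule that needs $O_d(R^{1-2^{-d}})$ calls on every compact convex set, and prove a matching lower bound for randomized rules. For directions of bounded $p$-variation, with $p$ an integer, the optimal exponent is $\sum_{i\le d}2^{-\lceil i/p\rceil}$. Whenever $d>p$, this improves on both the threshold exponent $p$ and Dudley's exponent $d/2$. We also count the calls of the trimmed stochastic algorithms of Akhtar and Rajawat, whose savings had been measured only in experiments.

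## I. Introduction

A Frank–Wolfe (FW) algorithm interacts with its domain through a stream of problems

$$
\text{find } z_k\in\mathcal C\quad\text{such that}\quad \langle s_k,z_k\rangle\le\min_{z\in\mathcal C}\langle s_k,z\rangle+\tau D,\qquad k=1,2,\ldots \tag{$\mathcal T$}
$$

Here $\mathcal C\subset\mathbb R^m$ is compact and convex with diameter at most $D$, and $\tau>0$ is a tolerance. The directions $s_k$ arrive one at a time. The set is available only through a linear minimization oracle (LMO), and one call per step solves $(\mathcal T)$ exactly.

Akhtar and Rajawat [1] proposed *trimming*: keep the previous answer until the direction is at distance $\tau$ from the one last sent to the oracle. They proved that this preserves the rates of their algorithms MOST-FW and MOST-FW$^+$, and observed substantial savings. They left the number of calls unquantified. This suggests two questions. How many calls does trimming make, and how many does the best rule make?

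If the directions travel a distance $R\tau$, trimming makes at most $1+R$ calls. On a straight line, about $\sqrt R$ calls suffice by classical results. One might hope for the same bound on every curve, but it fails in the plane. Take $\tau=1$ and a grid with $n^2$ columns spaced $n^2$ apart and $n$ rows spaced $n$ apart. A path of length $O(n^4)$ visits all $n^3$ grid points. After rescaling by a constant, a suitable convex set requires a different answer at each of them. We show that this exponent $3/4$ is exact, and that further dimensions give $7/8$, $15/16$, and so on.

### A. Related Work

*1) FW with few LMO calls.* Lazy FW methods [2] accept a stored point whenever it gives enough descent. The lazy leader algorithm [3] saves calls by rounding the direction to a random grid. Mini-batch methods need $O(\epsilon^{-1})$ calls for smooth stochastic problems [4] and $O(\epsilon^{-2})$ with stochastic constraints [5]. The order $\epsilon^{-2}$ is also attained for nonsmooth problems [6], [7], and lower bounds appear in [8]. In fixed dimension, a single convex problem can be solved with logarithmically many calls [9]. Trade-offs between calls and regret are studied in [10]. These results concern a final objective value or a regret. Problem $(\mathcal T)$ requires an accurate answer at every step, so a rule for it can serve any algorithm that tolerates additive LMO errors.

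*2) Parametric optimization.* Approximate solution paths with $O(1/\epsilon)$ pieces were studied in [11]. For one linear parameter, $O(\epsilon^{-1/2})$ pieces suffice [12], [13]. For a $d$-dimensional parameter region, the order is $\epsilon^{-d/2}$, as in the theorems of Dudley [14] and Bronshtein and Ivanov [15]; see also [16]. For a general curve of directions, we know of no earlier bound better than $\min\{R,R^{d/2}\}$.

*3) Geometric tools.* Our cells are sections of Macbeath regions, whose local comparability is classical [17]. Their packings, and the duality between caps, are used for polytope approximation in [18], [19]. We also use Minty's parametrization [20], which plays the role of the outer sphere in [14], and the basis exchange procedure of [21]. The new step in the upper bound is to apply a weighted packing inequality at the scales $R,R^{1/2},R^{1/4},\ldots$ simultaneously.

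### B. Contributions

Let $m\ge2$, let the directions lie in an affine subspace of dimension $d\ge1$, and let their $p$-variation be at most $R\tau$. Put

$$
\bar d=\min\{d,m-1\},\qquad \beta=\sum_{i=1}^{\bar d}2^{-\lceil i/p\rceil}. \tag{1}
$$

- We give a deterministic rule that solves $(\mathcal T)$ with $O_{p,d}(R^\beta)$ calls.
- We prove that $\Omega_p(R^\beta)$ calls are necessary. This holds for randomized rules that know all directions in advance and need only be accurate on average.
- We deduce a transition at dimension $p\log_2\log_2R$. Above it, threshold trimming is optimal up to a constant.
- We show that the trimmed MOST-FW$^+$ of [1] makes only $O(\sqrt K)$ expected calls in $K$ iterations. Trimmed MOST-FW can make $\Omega(K)$ calls with a single constraint. With $n$ constraints, look-ahead reduces this to $O(K^{1-2^{-n-1}})$.

**Table I. LMO calls for $(\mathcal T)$ when $d<m$, up to constants.**

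| Method | $p=1,\ d=2$ | $p=1,\ d=3$ | $p=2,\ d=4$ | General |
|---|---|---|---|---|
| Threshold rule [1] | $R$ | $R$ | $R^2$ | $R^p$ |
| Covering the whole region [14], [15] | $R$ | $R^{3/2}$ | $R^2$ | $R^{d/2}$ |
| **This paper, upper and lower bounds** | $R^{3/4}$ | $R^{7/8}$ | $R^{3/2}$ | $R^\beta$ |

Section II describes the rules and Section III analyzes them. Longer proofs are in the appendices.

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The Euclidean unit ball is $\mathbb B$, and $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$. The symbol $C_d$ denotes a quantity bounded by $(2d)^{O(d)}$, which may change from line to line.

## II. Algorithm Development

A *rule* knows $D$, $\tau$ and a $d$-dimensional affine subspace $\mathcal A$ containing the directions. After receiving $s_k$, it may call the LMO at any vectors of $\mathbb R^m$. Each call returns an arbitrary exact minimizer. The rule must then output a point of $\mathcal C$.

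### A. Performance Metrics

We count LMO calls and do not charge for other computation. For an integer $p\ge1$, the movement of the directions is measured by the seminorm

$$
V_p=\sup_{k_0<k_1<\cdots}\Big(\sum_i\|s_{k_{i+1}}-s_{k_i}\|^p\Big)^{1/p}.
$$

Thus $V_1$ is the path length. The case $p=2$ covers diffusive movement, in which $j$ steps cause a displacement $O(\sqrt j)$.

### B. Threshold Trimming

The rule of [1] calls the oracle at $k=1$. It calls again whenever $\|s_k-v\|\ge\tau$, where $v$ is the last direction queried. If $z$ minimizes $\langle v,\cdot\rangle$ and no call is due, then

$$
\langle s_k,z-z'\rangle\le\langle s_k-v,z-z'\rangle\le\tau D\qquad\text{for all }z'\in\mathcal C.
$$

Hence the rule solves $(\mathcal T)$. Consecutive queries are at least $\tau$ apart, so

$$
\text{number of calls}\le1+(V_p/\tau)^p. \tag{2}
$$

Alternating between two directions at distance $\tau$ gives equality.

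### C. Look-Ahead Trimming

Write the points of $\mathcal A$ as $s(u)=s_1+\tau Uu$, where $u\in\mathbb R^d$ and $U$ has orthonormal columns. Let $s_k=s(u_k)$. Fix any $z_0\in\mathcal C$ and define

$$
\ell_z(u)=\frac{\langle s(u),z_0-z\rangle}{\tau D},\qquad \varphi(u)=\max_{z\in\mathcal C}\ell_z(u).
$$

The affine function $\ell_z$ has gradient $a_z=U^\top(z_0-z)/D\in\mathbb B$. Thus $\varphi$ is convex and $1$-Lipschitz. A point $z$ is a valid answer at $u$ exactly when $\varphi(u)-\ell_z(u)\le1$.

Given $R\ge\max\{1,V_p/\tau\}$, put

$$
\Delta(u,h)=\varphi(u+h)+\varphi(u-h)-2\varphi(u),\qquad
\mathcal M(u)=\{h:\Delta(u,h)\le1,\ \|h\|\le R\}.
$$

The set $\mathcal M(u)$ is symmetric and convex, contains $\frac12\mathbb B$, and does not depend on $z_0$. After a call at $u$, membership in it can be tested with two more calls. If $z$ is optimal at $u$, then

$$
0\le\varphi(u+h)-\ell_z(u+h)\le\Delta(u,h). \tag{3}
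$$

So $z$ remains valid throughout $u+\mathcal M(u)$. This region can be much longer in some directions than the ball used by threshold trimming.

For an invertible matrix $B$, let $\mathcal O(B)=\{B\nu:\|\nu\|_1\le1\}$. Let $\mathcal L=\{\nu\in d^{-1}\mathbb Z^d:\|\nu\|_\infty=2\}$.

> **Algorithm 1: Look-ahead trimming**
>
> **Procedure** Open$(u,B)$:
> 1. Call the LMO at $s(u)$ and let $z$ be its answer.
> 2. While some $\nu\in\mathcal L$ satisfies $B\nu\in\mathcal M(u)$, choose $i$ with $|\nu_i|=2$ and replace column $i$ of $B$ by $B\nu$.
> 3. Store the *cell* $u+\frac1{16}\operatorname{int}\mathcal O(B)$, with center $u$, matrix $B$ and label $z$.
>
> **Initialization:** Run Open$(0,I/2)$ and output its label.
>
> **For** $k=2,3,\ldots$:
> 1. Move along the segment from $u_{k-1}$ to $u_k$. On reaching a point $v$ in no stored cell, take a cell with $v$ on its boundary. If its matrix is $B$, run Open$(v,B/4)$ and continue.
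> 2. Output the label of a cell containing $u_k$.

*Remark 1.* Querying directions that have not yet appeared is necessary for deterministic rules. Take $s_k=(3k\tau,3K\tau)$ for $k\le K$, and $\mathcal C=\{0\}$. Suppose that a rule queries only revealed directions and does not query $s_k$ at step $k$. Its observations are also consistent with the segment from $0$ to $\frac D2(-1,(k-1)/K)$. For that set, its answer $0$ has error $\frac32\tau D$. Such a rule therefore needs $\Omega(R)$ calls even when $d=p=1$.

### D. Trimmed Stochastic FW

The problems in [1] minimize $f(x)=\mathbb Ef(x,\xi)$ over $\mathcal C$. Problem $\mathcal P$ imposes $Gx\in\mathcal X\subseteq\mathbb R^n$. Problem $\mathcal P^+$ imposes $G(\xi)x\in\mathcal X(\xi)$ almost surely. Let

$$
\pi_k(x)=\mu_k^{-1}G^\top\big(Gx-\Pi_{\mathcal X}(Gx)\big),
$$

and define $\pi_k(x,\xi)$ in the same way from a sampled constraint. Starting from $x_1\in\mathcal C$, both algorithms draw independent samples $\xi_k$ and update

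$$
\begin{aligned}
h_k&=k\,g_k(x_k,\xi_k)-(k-1)\,g_{k-1}(x_{k-1},\xi_k),\\
y_k&=y_{k-1}+\tfrac1k(h_k-y_{k-1}),\\
x_{k+1}&=x_k+\tfrac2{k+1}(z_k-x_k).
\end{aligned}\tag{4}
$$

The point $z_k$ comes from threshold trimming of $s_k$, with the following choices.

| | $g_k(x,\xi)$ | $s_k$ | $\mu_k$ | $\tau_k$ |
|---|---|---|---|---|
| T-MOST-FW | $\nabla f(x,\xi)$ | $y_k+\pi_k(x_k)$ | $\mu_ck^{-1/2}$ | $\tau_0(k+1)^{-1/2}$ |
| T-MOST-FW$^+$ | $\nabla f(x,\xi)+\pi_k(x,\xi)$ | $y_k$ | $\mu_c(k+1)^{-1/4}$ | $\tau_0(k+1)^{-1/4}$ |

The zeroth-order versions replace gradients by finite differences. For $L$-smooth sample functions, the radii prescribed in [1] make each estimate used at iteration $k$ accurate to within $LD/k$.

We define *look-ahead MOST-FW* on each block $N\le k<2N$, where $N=1,2,4,\ldots$ Set $\tau=\tau_{2N-1}/2$. Keep a vector $\bar y$, and reset it to $y_k$ at $k=N$ and whenever $\|y_k-\bar y\|\ge\tau$. Between resets, give the directions $\bar y+\pi_k(x_k)$ to a fresh copy of Algorithm 1. They lie in $\bar y+\operatorname{range}(G^\top)$, which has dimension at most $n$.

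## III. Complexity Analysis

The results on $(\mathcal T)$ use only the first assumption below.

**Assumption 1** (*Directions*). The directions lie in $\mathcal A$, and $V_p\le R\tau$ with $R\ge1$.

**Assumption 2** (*Stochastic problem*). Each $f(\cdot,\xi)$ is convex and $L$-smooth, and $\mathbb E\|\nabla f(x,\xi)-\nabla f(x)\|^2\le\sigma^2$ on $\mathcal C$. The constraint sets are closed and convex, the constraint matrices have squared norm at most $L_G$, and a feasible point exists.

The upper bound rests on a trade-off. A cell is short in a direction only if the valid answers vary widely in that direction, and the bounded set $\mathcal C$ has room for a limited amount of such variation. On the other hand, a short path cannot visit many well-separated large cells. Lemma 3 measures both effects at a single scale, and Theorem 1 combines the scales.

### A. Analysis of Look-Ahead Trimming

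Define the set of gradients of valid answers, and its width, by

$$
Z(u)=\{a_z:z\in\mathcal C,\ \varphi(u)-\ell_z(u)\le1\},\qquad
\|h\|_u=\max_{a,a'\in Z(u)}\langle a-a',h\rangle .
$$

The set $Z(u)$ is a nonempty compact convex subset of $\mathbb B$, and $\|\cdot\|_u$ is a seminorm.

**Lemma 1.** Let $a\in Z(u)$.

(a) For every $v$, we have $\varphi(v)\ge\varphi(u)+\langle a,v-u\rangle-1$.

(b) If $\|h\|_u<1$, then $\varphi(u+h)\le\varphi(u)+\langle a,h\rangle+1$ and $\Delta(u,h)\le1$.

(c) If $v-u\in\frac1{16}\mathcal M(u)$, then $\mathcal M(u)\subseteq4\mathcal M(v)$ and $\mathcal M(v)\subseteq4\mathcal M(u)$.

*Proof.* Part (a) follows from $\varphi\ge\ell_z$.

(b) Let $z^\circ$ be optimal at $u$, let $z$ be optimal at $u+h$, and put $e=\varphi(u)-\ell_z(u)$. Optimality of $z$ gives $e\le\langle a_z-a_{z^\circ},h\rangle$. If $e>1$, the point $z'=z^\circ+(z-z^\circ)/e$ is valid at $u$ and satisfies $\langle a_{z'}-a_{z^\circ},h\rangle\ge1$. This contradicts $\|h\|_u<1$.

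Hence $a_z\in Z(u)$ and $\varphi(u+h)\le\varphi(u)+\langle a_z,h\rangle$, which gives the first claim. Adding the corresponding inequality for $-h$ gives $\Delta(u,h)\le\|h\|_u$.

(c) Suppose first only that $v-u\in\frac14\mathcal M(u)$. The convex function $\psi=\varphi-\ell_{z^\circ}$ is nonnegative and vanishes at $u$. By (3), it is at most $\frac12$ on $u+\frac12\mathcal M(u)$. For $h\in\frac14\mathcal M(u)$ we therefore have

$$
\Delta(v,h)\le\psi(v+h)+\psi(v-h)\le1.
$$

Thus $\mathcal M(u)\subseteq4\mathcal M(v)$. Under the stated hypothesis, this yields $u-v\in\frac14\mathcal M(v)$. We may then exchange $u$ and $v$. ∎

**Lemma 2.** Put $\theta=1/(1100d)$.

(a) Algorithm 1 solves $(\mathcal T)$. Its first cell costs at most $C_d\log_2(2R)$ calls, and every later cell costs at most $C_d$ calls.

(b) The sets $u+\theta\mathcal M(u)$, as $u$ ranges over the centers, are pairwise disjoint.

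The proof is in Appendix A.

To count the centers, apply John's theorem [22] in the affine hull of $Z(u)$. It gives a vector $c_u$ and a symmetric matrix $0\preceq T_u\preceq I$ such that

$$
c_u+T_u\mathbb B\subseteq Z(u)\subseteq c_u+d\,T_u\mathbb B.
$$

In particular, $\|h\|_u\le2d\|T_uh\|$. Define the weight of $u$ at scale $r$ by

$$
\omega_r(u)=\det\big(T_u+(I+rT_u)^{-1}\big).
$$

**Lemma 3.** If $1\le r\le R$ and a set $\mathcal U$ of centers lies in a ball of radius $r$, then

$$
\sum_{u\in\mathcal U}\omega_r(u)\le C_d .
$$

*Proof.* Put $\kappa=\theta/(5d)$. For $u\in\mathcal U$ and $b\in\mathbb B$, define

$$
u'=u+\kappa r(I+rT_u)^{-1}b,\qquad a^u=c_u+\kappa T_ub .
$$

Then $\|u'-u\|\le\kappa r$ and $\|u'-u\|_u\le2d\kappa<\theta/2$. Lemma 1(b) and the choice of $T_u$ give

$$
u'-u\in\tfrac\theta2\mathcal M(u),\qquad a^u+\tfrac12T_u\mathbb B\subseteq Z(u). \tag{5}
$$

As $b$ varies, the point $u'/r+a^u$ fills an ellipsoid $S_u$ of volume $\kappa^d\omega_r(u)\operatorname{vol}\mathbb B$. All these ellipsoids lie in one ball of radius $3$. We show that their overlap is bounded.

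Let $\mathcal F\subseteq\mathcal U$ index ellipsoids with a common point. For each $u\in\mathcal F$, write that point as $u'/r+a^u$. For $u,v\in\mathcal F$, Lemma 1 and (5) give

$$
\begin{aligned}
\varphi(v')&\ge\varphi(u)+\langle a^u,v'-u\rangle+\tfrac12\|T_u(v'-u)\|-1,\\
\varphi(u')&\le\varphi(u)+\langle a^u,u'-u\rangle+1 .
\end{aligned}
$$

Subtract the second inequality from the first. Then add the resulting inequality with $u$ and $v$ exchanged, to obtain

$$
\langle a^u-a^v,v'-u'\rangle+\tfrac12\|T_u(v'-u)\|+\tfrac12\|T_v(u'-v)\|\le4 .
$$

The first term is nonnegative, because $a^u-a^v=(v'-u')/r$. Hence $\|T_u(v'-u)\|\le8$ for all $u,v\in\mathcal F$.

Consider the norm

$$
\|h\|_{\mathcal F}=\max\Big\{\|h\|/R,\ \max_{u\in\mathcal F}\|h\|_u\Big\}.
$$

The preceding bound, together with $\|v'-w'\|\le4r$, gives $\|v'-w'\|_{\mathcal F}\le32d$ for $v,w\in\mathcal F$.

If $v\ne w$, then also $\|v'-w'\|_{\mathcal F}\ge\theta/2$. Otherwise Lemma 1(b) would give $w'-v'\in\frac\theta2\mathcal M(v)$. By (5), the point $w'$ would then lie in both $v+\theta\mathcal M(v)$ and $w+\theta\mathcal M(w)$, contrary to Lemma 2(b).

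Comparing volumes of balls in this norm gives $|\mathcal F|\le(1+128d/\theta)^d$. Therefore

$$
\sum_{u\in\mathcal U}\omega_r(u)\le(3/\kappa)^d(1+128d/\theta)^d. \qquad ∎
$$

**Theorem 1.** Under Assumption 1, look-ahead trimming solves $(\mathcal T)$ with at most

$$
2^pC_d\,R^\beta
$$

LMO calls, where $\beta$ is given by (1). With restarts, the same bound holds when $R$ is unknown.

The proof is in Appendix B. Using Lemma 3 only at $r=R$ recovers the exponent $d/2$. The improvement arises because the factor $t+(1+rt)^{-1}$ is smallest near $t=r^{-1/2}$. One eigenvalue of $T_u$ cannot be near that value at several scales.

### B. Lower Bound

**Theorem 2.** For all $R\ge1$, $p$, $d$ and $m$, there are directions $s_1,\ldots,s_K$ satisfying Assumption 1 with the following property. Consider a randomized rule that knows these directions. Suppose that, for every compact convex $\mathcal C$ of diameter at most $D$ and every LMO for it, the outputs lie in $\mathcal C$ almost surely and

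$$
\frac1K\sum_{k=1}^K\mathbb E\Big[\langle s_k,z_k\rangle-\min_{z\in\mathcal C}\langle s_k,z\rangle\Big]\le\tau D . \tag{6}
$$

Then, on some polytope, its expected number of calls is at least $\frac12(2^{14}p)^{-p}R^\beta$.

The proof is in Appendix C. The constant does not depend on the dimension, which gives the following transition.

**Corollary 1.** Fix $p$ and $\eta\in(0,1)$, and let $R\to\infty$.

(a) If $\bar d\ge p\log_2\log_2R$, the optimal worst-case number of calls is $\Theta_p(R^p)$, and threshold trimming attains it.

(b) If $\bar d\le(1-\eta)p\log_2\log_2R$, the optimal number is $o(R^p)$.

*Proof.* Put $J=\lceil\bar d/p\rceil$. From (1), $p2^{-J}\le p-\beta\le2p2^{-J}$. In case (a), this gives $R^{p-\beta}\le4^p$. In case (b), it gives $\log_2R^{p-\beta}\ge\frac p2(\log_2R)^\eta$, whereas $\log C_d=O((\log\log R)^2)$. ∎

### C. LMO Complexity of the Trimmed Stochastic Algorithms

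**Theorem 3.** Let Assumption 2 hold, and put $\Gamma=\sigma+5LD$. Let $Q_K$ count the calls in $K$ iterations, with either first-order or zeroth-order gradients.

(a) Without affine constraints, T-MOST-FW satisfies
$$\mathbb EQ_K\le1+\log_2K+10\Gamma\sqrt K/\tau_0 .$$

(b) T-MOST-FW$^+$ satisfies
$$\mathbb EQ_K\le1+\log_2K+10(\Gamma+4L_GD/\mu_c)\sqrt K/\tau_0 .$$

(c) On an instance with one affine constraint, T-MOST-FW has $Q_K\ge K/(\tau_0\mu_c+2)$.

(d) Look-ahead MOST-FW answers each $s_k$ with error at most $\tau_kD$, and
$$\mathbb EQ_K=O\big(K^{1-2^{-n-1}}\big).$$
The constant depends only on $n,\Gamma,L_GD,\tau_0$ and $\mu_c$.

The proof is in Appendix D.

Under the additional Slater condition of [1], Theorem 3 of that paper bounds the expected optimality gap and constraint violation. The bounds are $O(K^{-1/2})$ for T-MOST-FW and $O(K^{-1/4})$ for T-MOST-FW$^+$. Its proof needs only the property $\langle s_k,z_k-x^\star\rangle\le\tau_kD$ of the trimmed answer, where $x^\star$ is a solution. It therefore also covers the look-ahead version.

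Part (a) lowers the known LMO bound for that algorithm from $O(\epsilon^{-2})$ to $O(\epsilon^{-1})$. Part (b) lowers it from $O(\epsilon^{-4})$ to $O(\epsilon^{-2})$. Thus the unmodified one-sample algorithms match the LMO orders of the mini-batch methods in [4], [5].

*Remark 2.* Theorem 2 concerns rules that must serve arbitrary directions. It is not a lower bound for $\mathcal P$, and we do not claim that the exponent in Theorem 3(d) is optimal.

## IV. Conclusion

Following directions of $p$-variation $R\tau$ requires $\Theta_{p,d}(R^\beta)$ linear minimizations in the worst case. For paths of bounded length in the whole of $\mathbb R^m$, this is $\Theta_m(R^{1-2^{1-m}})$. Threshold trimming can therefore be improved polynomially in every fixed dimension, yet it is optimal once the dimension reaches about $\log_2\log_2R$. Our constant grows as $(2d)^{O(d)}$, so look-ahead is suited to directions with few degrees of freedom. We have not evaluated it numerically.

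## Appendix A: Proof of Lemma 2

(a) Suppose that Open starts with $\mathcal O(B)\subseteq\mathcal M(u)$. Each exchange preserves this inclusion and doubles $|\det B|$, so the loop terminates. We claim that at termination

$$
\mathcal O(B)\subseteq\mathcal M(u)\subseteq4d\,\mathcal O(B). \tag{7}
$$

If the second inclusion failed, some $h\in\mathcal M(u)$ would satisfy $\|B^{-1}h\|_\infty=4$. Round $B^{-1}h/2$ to a nearest point $\nu$ of $d^{-1}\mathbb Z^d$. Then $\nu\in\mathcal L$, and the rounding error has $\ell_1$ norm at most $\frac12$. Hence $B\nu\in h/2+\frac12\mathcal O(B)\subseteq\mathcal M(u)$, contradicting termination.

The first use of Open starts correctly because $\frac12\mathbb B\subseteq\mathcal M(0)$. Columns have norm at most $R$, so it makes at most $d\log_2(2R)$ exchanges.

For a later use, $v$ lies on the boundary of a cell with center $u$ and matrix $B$. Lemma 1(c) and (7) give

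$$
\mathcal O(B/4)\subseteq\mathcal M(v)\subseteq64d\,\mathcal O(B/4).
$$

This use therefore starts correctly and makes at most $d\log_2(64d)$ exchanges. Each search through $\mathcal L$ costs at most $2(4d+1)^d$ calls, which proves the cost bounds.

By (7), every cell contains a ball about its center whose radius depends only on $d$. Hence only finitely many cells are opened on a segment. The outputs are valid by (3).

(b) Let $u$ be created before $v$. Suppose that $w$ lies in both $u+\theta\mathcal M(u)$ and $v+\theta\mathcal M(v)$. Lemma 1(c) gives $\mathcal M(v)\subseteq4\mathcal M(w)\subseteq16\mathcal M(u)$. If $B$ is the matrix stored at $u$, then

$$
v-u\in17\theta\,\mathcal M(u)\subseteq68d\theta\,\mathcal O(B).
$$

Since $68d\theta<1/16$, the point $v$ lies in the cell of $u$. It would then not have become a center. ∎

## Appendix B: Proof of Theorem 1

Put $J=\lceil\bar d/p\rceil$ and $d_1=\bar d-(J-1)p\in\{1,\ldots,p\}$. Then

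$$
\beta=p(1-2^{1-J})+d_12^{-J}. \tag{8}
$$

*Step 1: Covering the path.* All centers lie on the polygonal path through the $u_k$, which is contained in $R\mathbb B$. Let $1\le r\le R$. By (2), the vertices are covered by at most $1+(2R/r)^p$ balls of radius $r/2$. Doubling these radii covers every segment of length at most $r$. A segment of length $\ell>r$ needs at most $\ell/r\le(\ell/r)^p$ further balls. The path is therefore covered by at most

$$
2^{p+1}(R/r)^p \tag{9}
$$

balls of radius $r$.

*Step 2: Combining scales.* Let $1\le\rho\le R$. Let $\mathcal U$ be a set of centers in a ball of radius $\rho$, such that each $T_u$ has at most $\bar d$ eigenvalues above $1/\rho$. We show that

$$
|\mathcal U|\le2^pC_d\,R^\beta(\rho/R)^{2^{-J}}. \tag{10}
$$

For $0\le l<J$, put $r_l=\rho^{2^{-l}}$. Choose weights $w_0=2^{1-J}$ and $w_l=2^{l-J}$ for $l\ge1$. Their partial sums are $w_0+\cdots+w_l=2^{l+1-J}$, and their total is one. For $t\in[0,1]$, set

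$$
F(t)=\prod_{l=0}^{J-1}\Big(t+\frac1{1+r_lt}\Big)^{w_l}.
$$

If $t\le1/\rho$, then $F(t)\ge\frac12$. Otherwise write $t=\rho^{-\alpha}$ with $\alpha\in[0,1)$. Then

$$
F(t)\ge\tfrac12\rho^{-\Psi(\alpha)},\qquad
\Psi(\alpha)=\sum_lw_l\min\{\alpha,(2^{-l}-\alpha)_+\}.
$$

The function $\Psi$ is piecewise linear and vanishes at $0$ and $1$. Its breakpoints in between are among the points $2^{-l-1}$ with $0\le l<J$. At these points,

$$
\Psi(2^{-l-1})=2^{-l-1}(w_0+\cdots+w_l)=2^{-J}.
$$

Thus $\Psi\le2^{-J}$ on $[0,1]$. Multiplying over the eigenvalues of $T_u$ gives

$$
\prod_l\omega_{r_l}(u)^{w_l}\ge2^{-d}\rho^{-\bar d\,2^{-J}}.
$$

Sum over $u$ and apply Hölder's inequality. Use Lemma 3 on one ball for $l=0$, and on the cover (9) for $l\ge1$. This yields

$$
2^{-d}\rho^{-\bar d\,2^{-J}}|\mathcal U|
\le\prod_l\Big(\sum_{u\in\mathcal U}\omega_{r_l}(u)\Big)^{w_l}
\le2^{p+1}C_d\,R^{p(1-2^{1-J})}\rho^{-p(J-1)2^{-J}}.
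$$

By (8) and $d_1\ge1$, this implies (10).

*Step 3: Counting all centers.* If $d<m$, then $\bar d=d$. In this case (10) applies to all centers with $\rho=R$.

Suppose that $d=m$, and let $o$ satisfy $s(o)=0$. Then $\ell_z(u)=\langle a_z,u-o\rangle$, so

$$
2\|T_u(u-o)\|\le\|u-o\|_u\le1.
$$

Whenever $\|u-o\|\ge\rho/2$, the matrix $T_u$ therefore has an eigenvalue at most $1/\rho$. We can apply (10) to each of the following groups:

- the centers with $\|u-o\|\ge R/2$, using $\rho=R$;
- the centers with $\rho/2\le\|u-o\|<\rho$, for each $\rho=2^{-i}R\ge1$ with $i\ge1$;
- the remaining centers, which lie in $o+\mathbb B$, using $\rho=1$.

Since $\sum_{i\ge0}2^{-i2^{-J}}\le2^{J+1}$ and $J\le d$, there are at most $2^pC_dR^\beta$ centers in total. Lemma 2(a) gives the bound on calls. The cost of the first cell is absorbed because $\beta\ge\frac12$.

*Step 4: Unknown $R$.* Begin with the guess $1$. When the observed value of $V_p/\tau$ exceeds the guess, double the guess until it is large enough and restart at the current direction. The costs form a geometric series, and the last guess is at most $2R$. ∎

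## Appendix C: Proof of Theorem 2

We work in $\mathbb R^{\bar d+1}\subseteq\mathbb R^m$. Keep $J$ and $d_1$ from (8), and put $d_j=p$ for $2\le j\le J$.

*Step 1: The grid.* Let $\Lambda=\log_2(R/(64p))$. Define integers by

$$
e_{J+1}=0,\qquad
e_j=\max\Big\{e_{j+1},\Big\lfloor\frac{e_{j+1}+\Lambda}2\Big\rfloor-j\Big\},\qquad
n_j=2^{e_j-e_{j+1}}.
$$

If $n_j>1$, then $2e_j-e_{j+1}\le\Lambda-2j$, that is,

$$
n_j^2\,n_{j+1}\cdots n_J\le\frac{4^{-j}R}{64p}. \tag{11}
$$

Also $\Lambda-e_j\le\frac12(\Lambda-e_{j+1})+j+1$. Backward induction gives

$$
\Lambda-e_j\le2^{j-1-J}\Lambda+2j+4.
$$

Let $\mathcal I=\prod_{j=1}^J\{0,\ldots,n_j-1\}^{d_j}$ and $K=|\mathcal I|$. Then

$$
\log_2K=d_1e_1+(p-d_1)e_2\ge\beta\Lambda-8p.
$$

Since $\beta\le p$, we obtain $K\ge(2^{14}p)^{-p}R^\beta$. It suffices to prove that $K/2$ calls are needed. If $K=1$, this holds because a rule cannot name a point of an unknown set without a call. Assume that $K\ge2$.

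*Step 2: Directions and answers.* Let $A$ be diagonal, with entry $A_j=16\sqrt p\,2^jn_j\tau$ on block $j$. For $i\in\mathcal I$, define

$$
s^i=(Ai,\,H),\qquad z^i=16\tau D\Big(-A^{-1}i,\ \frac{\|i\|^2}{2H}\Big).
$$

Choose $H>0$ so large that the last coordinate of every $z^i$ is at most $D/2$. Block $j$ contributes at most $4^{-j}D^2$ to the squared diameter of the points $z^i$. Their diameter is therefore at most $D$. Moreover,

$$
\langle s^i,z^{i'}-z^i\rangle=8\tau D\|i'-i\|^2\ge8\tau D\qquad(i'\ne i). \tag{12}
$$

*Step 3: The ordering.* Order each block grid by the discrete Hilbert curve [23]. In this ordering, consecutive points are adjacent, and every aligned run of $2^{qd_j}$ points fills a subcube of side $2^q$. Two points that are $b\ge1$ positions apart lie in the same or consecutive such runs, for the least $q$ with $2^{qd_j}\ge b$. Their distance is thus at most $4\sqrt p\,b^{1/d_j}$. Since $b\le n_j^{d_j}$, its $p$th power is at most $(4\sqrt p)^p\,b\,n_j^{p-d_j}$.

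Traverse $\mathcal I$ by nested sweeps, with block $1$ innermost, reversing each block's order after every sweep of it. Block $j$ then makes at most $n_j^{d_j}\prod_{l>j}n_l^p$ unit moves in its ordering. If $n_j=1$, it does not move. Otherwise, by (11), its component of the directions has $p$-variation at most

$$
4\sqrt p\,A_j\,n_j\cdots n_J\le2^{-j}R\tau.
$$

Summing over $j$ proves Assumption 1.

*Step 4: Hiding the answers.* Let

$$
\mathcal C_0=\operatorname{conv}\{(z^i+z^{i'})/2:i\ne i'\},\qquad
\mathcal C=\operatorname{conv}\big(\mathcal C_0\cup\{z^i:\chi_i=1\}\big),
$$

where the $\chi_i$ are independent fair bits. Say that a query $w$ *touches* $i$ if $\langle w,z^i\rangle<\min_{z\in\mathcal C_0}\langle w,z\rangle$. A query touches at most one index, because all midpoints belong to $\mathcal C_0$.

Let the oracle return $z^i$ if the query touches $i$ and $\chi_i=1$. Otherwise let it return a minimizer over $\mathcal C_0$ that depends only on the query. This is an exact LMO for $\mathcal C$.

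Fix the rule's random seed, outside the null set on which some output is infeasible for some choice of the bits. If $i$ is never touched, flipping $\chi_i$ leaves the entire run unchanged. This has two consequences.

First, the event that $i$ is untouched is independent of $\chi_i$. Second, on this event the answer to $s^i$ belongs to the polytope with $\chi_i=0$. By (12), that answer has error at least $4\tau D$ when $\chi_i=1$.

If the rule makes $Q$ calls, at least $K-Q$ indices are untouched. Its expected total error is therefore at least $2\tau D(K-\mathbb EQ)$. By (6), $\mathbb EQ\ge K/2$, and the same bound holds for some fixed choice of the bits. ∎

## Appendix D: Proof of Theorem 3

The map $x\mapsto G^\top(Gx-\Pi_{\mathcal X}(Gx))$ is $L_G$-Lipschitz and vanishes at a feasible point. For $k\ge2$, we have $\|x_k-x_{k-1}\|\le2D/k$ and $\mu_k/\mu_{k-1}\ge1-1/k$. Hence

$$
\|\pi_k(x_k)\|\le\frac{L_GD}{\mu_k},\qquad
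\|\pi_k(x_k)-\pi_{k-1}(x_{k-1})\|\le\frac{3L_GD}{k\mu_k}. \tag{13}
$$

The same bounds hold for almost every sampled constraint.

Consider $\mathbb E\|h_k-\nabla f(x_1)\|$ in (4). The sampled gradient contributes at most $\sigma+LD$. The gradient difference, multiplied by $k-1$, contributes at most $2LD$. Finite-difference errors add at most $2LD$. Thus

$$
\mathbb E\|h_k-\nabla f(x_1)\|\le\Gamma_k,
$$

where $\Gamma_k=\Gamma$ for MOST-FW and $\Gamma_k=\Gamma+4L_GD/\mu_k$ for MOST-FW$^+$. Since $y_k$ is the average of $h_1,\ldots,h_k$ and $\Gamma_k$ is nondecreasing,

$$
\mathbb E\|y_k-y_{k-1}\|\le2\Gamma_k/k. \tag{14}
$$

*(a) and (b).* In both cases $s_k=y_k$. Apply the argument for (2), with $p=1$, to the calls in $N\le k<2N$. By (14), their expected number is at most $1+2\Gamma_{2N-1}/\tau_{2N-1}$. Sum over the powers of two $N\le K$, using $\sum_N\sqrt{2N}\le5\sqrt K$.

*(c).* Take $\mathcal C=[-1,1]$, $f=0$, $G=1$ and $\mathcal X=\{0\}$, with an LMO that returns endpoints. Put $b=\tau_0\mu_c$. Then

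$$
s_k=\sqrt k\,x_k/\mu_c,\qquad(k+1)x_{k+1}=(k-1)x_k+2z_k.
$$

If $k|x_k|\ge b$, then $|s_k|>\tau_k$. The stored direction then has the sign of $x_k$, so $z_k=-\operatorname{sign}x_k$. Induction gives $k|x_k|\le b+2$ for every $k$.

Put $W_k=k(k-1)x_k/2$. Then $W_{k+1}-W_k=kz_k$ and $|W_k|\le(b+2)(k-1)/2$. If $z_i=\cdots=z_j$, it follows that

$$
\frac{(j-i+1)(i+j)}2=|W_{j+1}-W_i|\le\frac{(b+2)(i+j-1)}2 .
$$

No answer is therefore used for more than $b+2$ consecutive iterations.

*(d).* Replacing $y_k$ by $\bar y$ adds at most $\tau D$ to the error. The total error is at most $2\tau D\le\tau_kD$.

Let $S\le N$ be the number of resets in the block $N\le k<2N$. By (14), $\mathbb ES\le1+2\Gamma/\tau=O(\sqrt N)$. Let $R_i\tau$ be the path length given to the $i$th copy of Algorithm 1. By (13), $\sum_iR_i=O(N)$ on every sample path.

Put $\gamma=1-2^{-n}$. Theorem 1 and concavity bound the calls in the block by

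$$
C_n\sum_{i=1}^S(1+R_i)^\gamma\le C_nS^{1-\gamma}\Big(S+\sum_iR_i\Big)^\gamma .
$$

By Jensen's inequality, the expectation is $O(N^{(1+\gamma)/2})$. Summing over the blocks completes the proof. ∎
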